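\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\body}{body}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{On the Dependencies Along a Path\\ in a Positive Probabilistic Logic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The d-separation criterion certifies conditional independencies of an acyclic
probabilistic logic program from its ground graph alone. A theorem of
Rückschloß and Weitkämper says that it misses none of them if the program is
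positive, the graph is singly connected and all probabilities are proper.

We give a simpler proof of this theorem. Given a d-connecting path, we write
the joint probabilities of its endpoints and of suitably chosen evidence as a
product of $2\times2$ matrices. Each collider contributes one factor, which is
invertible for at least one of two explicit choices of evidence. All other
factors are invertible by inspection. So the product has rank two, and the
endpoints are dependent.
\end{abstract}

\section{Introduction}

In ProbLog \cite{problog}, the ground clauses of a logic program are switched
on independently at random, which turns its atoms into Boolean random
variables. Rückschloß and Weitkämper \cite{rw} answer independence queries
about these variables by testing d-separation in the ground graph. Their
completeness theorem \cite[Theorem~3]{rw} identifies a fragment in which every
d-connected pair of atoms really is dependent. A dependence may, however, show
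for just one value of the observed atoms.

\begin{example}\label{ex:harbour}
A ferry can be delayed by frost or by a storm, and its harbour can be flooded
when a storm meets a high tide:
\begin{align*}
&0.5::\mathit{frost}. && 0.5::\mathit{storm}. && 0.5::\mathit{tide}.\\
&0.5::\mathit{delay}\leftarrow\mathit{frost}.
&&0.5::\mathit{delay}\leftarrow\mathit{storm}.
&&0.5::\mathit{flood}\leftarrow\mathit{storm},\mathit{tide}.
\end{align*}
We ask whether $\mathit{frost}$ and $\mathit{tide}$ are dependent once
$\mathit{delay}$ and $\mathit{flood}$ are observed. If there is a flood, then
$\mathit{tide}$ is certain and hence independent of everything. If there is no
delay, the likelihood $2^{-\mathit{frost}}\cdot2^{-\mathit{storm}}$ of this
observation factorizes, and again the two are independent. Only a delay
without a flood can reveal a dependence.
\end{example}

The proof in \cite{rw}, which is the only earlier one we know, leaves the
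observed values implicit. It uses three inductions: on the length of a directed
path, on the length of a general path and on the number of observed descendants
of a collider. These are combined with a correlation lemma for formulas in
minimal disjunctive normal form, an auxiliary node, and repeated appeals to
weak transitivity and to the correctness of d-separation. We instead name the
observed values and take the determinant of one matrix product. This needs
none of the tools just listed. Apart from bookkeeping on a tree, it rests on
the fact that an affine function which is negative inside an interval is
negative at one of its ends.

Several ingredients have precedents. Summarizing the evidence below a node by a
likelihood $\lambda$ and passing it through link matrices is Pearl's belief
propagation \cite{pearl}, and our random gates are the response functions of
Balke and Pearl \cite{bp}. Correlations of Boolean variables are known to
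multiply along a unique collider-free path \cite{pearl,dg}, and Peña
\cite{pena23} factorizes partial covariances in singly connected linear models.
The sign of the determinant at a collider is the product synergy of Wellman and
Henrion \cite{wh}, which Druzdzel and Henrion \cite{dh} also study under
indirect evidence. Closest to our Lemma~\ref{lem:collider} is the work of
Nguyen, Dafoe and Ogburn \cite{ndo}. They compute the covariance induced by
observing a Boolean collider or its child, and their Corollary~1.1 says that
two causes acting in the same direction are negatively correlated for at least
one value of the collider. Our lemma is a version of that statement for
indirect evidence.

Related faithfulness results do not cover the theorem. Becker, Geiger and Meek
\cite{bgm} treat strictly positive Boolean distributions on undirected trees.
Peña \cite{pena07} treats singly connected graphs, but he assumes intersection,
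composition and weak transitivity, and he restricts which descendants of a
collider may be observed.

\section{On the Dependence of Two Boolean Variables}

Let $G$ be a finite directed acyclic graph whose nodes are random variables
with values $0$ (false) and $1$ (true). Their distribution $\pi$ is
\textbf{Markov} to $G$ if it is a product of conditional distributions, one for
each node given its parents.

\begin{definition}[d-Separation]
Let $P$ be an undirected path in $G$, that is, a path that may use edges in
either direction. A \textbf{collider} of $P$ is an inner node into which both
adjacent edges of $P$ point. All other nodes of $P$, including its endpoints,
are \textbf{non-colliders}. The path is \textbf{d-connecting} for a set $\Z$ of
nodes if no non-collider lies in $\Z$, while each collider lies in $\Z$ or has
a descendant there. Two nodes are \textbf{d-separated} by $\Z$ if no such path
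joins them.
\end{definition}

Two nodes $A$ and $B$ are \textbf{independent given} $\Z$ if they are
independent under $\pi(\,\cdot\mid\Z=\z)$ for every value $\z$ of positive
probability. The joint table of two independent variables has rank one. Hence,
to refute independence it suffices to find one $\z$ for which the matrix
\begin{equation}\label{eq:table}
S_{\z}:=\bigl(\pi(A=a,\;B=b,\;\Z=\z)\bigr)_{a,b\in\{0,1\}}
\end{equation}
is invertible. Note that such a $\z$ automatically has positive probability.

\begin{theorem}[Verma and Pearl \cite{vp}]\label{thm:vp}
If $\pi$ is Markov to $G$, then any two nodes that are d-separated by $\Z$ are
independent given $\Z$. $\square$
\end{theorem}

\begin{definition}[Faithfulness]
We call $\pi$ \textbf{faithful} to $G$ if it is Markov to $G$ and if, for every
$\Z$, any two nodes that are independent given $\Z$ are d-separated by $\Z$.
\end{definition}

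Finally, $G$ is \textbf{singly connected} if any two nodes are joined by at
most one undirected path. We use this property in the following form:
\begin{equation}\label{eq:sc}
\text{two disjoint connected sets of nodes are joined by at most one edge.}
\end{equation}

\section{A Formalism for Positive Programs}

We recall what we need from \cite[\S3]{rw}. A \textbf{program structure}
$\mathbf P$ has a deterministic part, consisting of a stratified Datalog
program and integrity constraints, and finitely many random clauses. A random
clause has a random atom as its head, some random literals as its causes, and a
deterministic condition. The structure is \textbf{positive} if no cause is
negated. A \textbf{choice of parameters} $\pi$ gives each random clause a
probability. An \textbf{external database} $\mathcal E$ is a finite input for
the deterministic part that respects the constraints.

The database decides all conditions. We call an instance $c$ of a random clause
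a \textbf{ground clause} if its condition holds, and we write $\head(c)$ for
its head and $\body(c)$ for its set of causes. It is a \textbf{probabilistic
fact} if $\body(c)$ is empty. The ground random atoms are the \textbf{ground
variables}.

\begin{definition}[Grounding and Ground Graph]
Let $\mathbf P$ be positive. Take mutually independent Boolean \textbf{error
terms} $u_c$, one for each ground clause $c$, where $u_c$ is true with the
probability of the clause that $c$ instantiates. The \textbf{grounding}
$\mathbf P^{(\pi,\mathcal E)}$ consists of the equations
\begin{equation}\label{eq:ground}
V=\bigvee_{c\,:\,\head(c)=V}\Bigl(u_c\wedge\bigwedge_{W\in\body(c)}W\Bigr)
\end{equation}
for all ground variables $V$. The $u_c$ in \eqref{eq:ground} are the
\textbf{error terms of} $V$. The \textbf{ground graph}
$\Graph_{\mathcal E}(\mathbf P)$ has the ground variables as nodes and an edge
$W\to V$ exactly if $W$ occurs on the right of \eqref{eq:ground}.
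\end{definition}

As in \cite{rw}, ground graphs are assumed to be acyclic. The equations then
determine each ground variable as a monotone function of the error terms, and
we write $\pi$ also for the resulting distribution. An assignment to the ground
variables occurs precisely if it satisfies every equation. Since different
equations involve disjoint sets of error terms, its probability is a product
with one conditional probability for each node given its parents. So $\pi$ is
Markov to the ground graph.

\begin{example}
The ground graph of Example~\ref{ex:harbour} is the path
\[
\mathit{frost}\to\mathit{delay}\leftarrow\mathit{storm}\to
\mathit{flood}\leftarrow\mathit{tide},
\]
which is d-connecting for $\Z=\{\mathit{delay},\mathit{flood}\}$.
\end{example}

\section{A Matrix Calculus for Conditional Dependencies}

The meta-interpreter of \cite{rw} implements the \textbf{oracle} that declares
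$A$ and $B$ independent given $\Z$ if $\Z$ d-separates them in the ground
graph. The oracle is \textbf{correct} if all these independencies hold and
\textbf{complete} if there are no others. The appendix contains our proof of
the following result.

\begin{theorem}[Completeness; Rückschloß and Weitkämper {\cite[Theorem~3]{rw}}]
\label{thm:main}
Consider a positive program structure $\mathbf P$ and a choice of parameters
$\pi$ with values in $(0,1)$.
\begin{enumerate}
\item[i)] Suppose that $\mathcal E$ is an external database for which
$\Graph_{\mathcal E}(\mathbf P)$ is singly connected and $0<\pi(V=1)<1$ holds
for every ground variable $V$. Then the distribution of
$\mathbf P^{(\pi,\mathcal E)}$ is faithful to $\Graph_{\mathcal E}(\mathbf P)$.
\item[ii)] Suppose that, for every external database, the ground graph is
singly connected and each of its sources is the head of a probabilistic fact.
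Then the oracle is correct and complete.
\end{enumerate}
\end{theorem}

Given a d-connecting path from $A$ to $B$, the proof chooses $\z$ as follows.
Observed nodes that are neither on nor below the path are set to true. Those in
the tree hanging from a non-collider are set to false. Those in the tree
hanging from a collider, the collider included, all receive the same value.
Then $S_{\z}$ is a product of $2\times2$ matrices, and the value chosen for a
collider affects only one factor.

\begin{example}
In Example~\ref{ex:harbour}, take $A=\mathit{frost}$ and $B=\mathit{tide}$, and
observe a delay but no flood. Each of the three facts contributes half the
identity matrix. Each collider contributes the probability of its observed
value as a function of its two parents. Thus
\[
S_{\z}=\frac18
\begin{pmatrix}0&1/2\\1/2&3/4\end{pmatrix}
\begin{pmatrix}1&1\\1&1/2\end{pmatrix}.
\]
Both factors are invertible, so $\mathit{frost}$ and $\mathit{tide}$ are
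dependent given $\Z$.
\end{example}

Our definition of ``singly connected'' is the standard one, and it is the one
used in the proof in \cite{rw}. The storage example of that paper has only the
weaker property that \emph{directed} paths are unique. This property is not
enough for Theorem~\ref{thm:main}.

\begin{example}
Take the facts $0.5::a$, $0.5::b$ and $0.5::m$ together with
\[
0.1::c\leftarrow a,b.\qquad 0.5::d\leftarrow a,m.\qquad 0.5::e\leftarrow m,b.
\]
Directed paths are unique, and $a\to c\leftarrow b$ is d-connecting for
$\Z=\{c,d,e\}$. If some observed atom is true, then $a$ or $b$ is certain. If
all three are false, then
$S_{\z}=\frac1{64}\left(\begin{smallmatrix}16&12\\12&9\end{smallmatrix}\right)$
has rank one. So $a$ and $b$ are independent given $\Z$.
\end{example}

\section{Conclusion}

We derive the completeness theorem of \cite{rw}, under its original hypotheses,
from the multiplicativity of the determinant. The argument also exhibits
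evidence that witnesses each dependence, with one independent binary choice per
collider. Since the determinant of a joint table of Boolean variables is their
covariance, it even gives a sign: under this evidence, the endpoints of a path
with $k$ colliders have a covariance of sign $(-1)^k$. The last example shows
that a single undirected cycle can make two paths cancel. It would be
interesting to know for which ground graphs positivity rules this out.

\section*{Appendix}

All matrices have rows and columns indexed by $\{0,1\}$, and $J$ is the matrix
with all entries equal to $1$.

\begin{lemma}\label{lem:collider}
Let $Q=(q_{xx'})$ satisfy $0<q_{11}<1$ and $q_{01},q_{10}<q_{11}$. Let
$\lambda^0,\lambda^1\colon\{0,1\}\to[0,1]$ satisfy
$\lambda^t(t)>\lambda^t(1-t)$ for $t=0,1$. Then at least one of the two
matrices
\[
M^t:=\lambda^t(0)\,(J-Q)+\lambda^t(1)\,Q\qquad(t=0,1)
\]
has a negative determinant.
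\end{lemma}

\begin{proof}
We have $M^t=(\lambda^t(1)-\lambda^t(0))\,(Q-s_tJ)$ with
$s_t:=\lambda^t(0)/(\lambda^t(0)-\lambda^t(1))$. Here the scalar factor is
nonzero, and $s_1\le0<q_{11}<1\le s_0$. The function
\[
f(s):=\det(Q-sJ)=(q_{00}-s)(q_{11}-s)-(q_{01}-s)(q_{10}-s)
\]
is affine, and $f(q_{11})<0$. Hence $f(s_0)<0$ or $f(s_1)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) We saw that $\pi$ is Markov to $G:=\Graph_{\mathcal E}(\mathbf P)$. Let $P$
be a path from $A$ to $B$ that is d-connecting for $\Z$. We find a value $\z$
for which the matrix $S_{\z}$ of \eqref{eq:table} is invertible.

Let $H$ consist of the nodes of $P$ and their descendants. We can grow $H$ from
$P$ by adding one child at a time, and by \eqref{eq:sc} each new node has just
one edge to the earlier ones. So the graph on $H$ is the path $P$ together with
disjoint trees $T_V$ for $V\in P$, where $T_V$ is directed away from its
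root~$V$.

\medskip\noindent\emph{Step 1: The nodes outside $H$ act as noise.}
No edge leaves $H$, so the values in a connected component of $G-H$ depend only
on the error terms of that component. Let $U$ be the event that all error terms
of nodes outside $H$ are true. On $U$ all these nodes are true, since each is a
monotone function of those error terms and is not constantly false. We may
therefore condition on the event that all nodes of $\Z\setminus H$ are true.
Call the result $\pi'$. Then $\pi'(U)>0$. As the condition constrains each
component separately, the components remain independent of each other and of
the error terms of $H$, whose distribution is unchanged.

For $V\in H$, regard the right-hand side of \eqref{eq:ground} as a random
monotone function $g_V$ of the parents of $V$ \emph{in $H$}. We call $g_V$ the
\textbf{gate} of $V$. It is determined by the error terms of $V$ and of the
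components adjacent to $V$. By \eqref{eq:sc}, a component is adjacent to at
most one node of $H$. Hence the gates are mutually independent under $\pi'$.

Write $\one$ for the all-true argument of $g_V$, which may be the empty tuple.
Each of the following events has positive probability, because it occurs on $U$
for the indicated values of the error terms of $V$:
\begin{enumerate}
\item[(a)] $g_V$ is constantly $0$. Make all of them false.
\item[(b)] $g_V(\one)=1$. Make all of them true.
\item[(c)] $g_V(x)=0$ and $g_V(\one)=1$, for any given $x\ne\one$. Make only
one of them true, for a clause whose body contains a parent that is false in
$x$.
\end{enumerate}
Since $g_V$ is monotone, $p_V(x):=\pi'(g_V(x)=1)$ therefore satisfies
\begin{equation}\label{eq:p}
0<p_V(\one)<1\qquad\text{and}\qquad p_V(x)<p_V(\one)\quad\text{for }x\ne\one.
\end{equation}

\noindent\emph{Step 2: The trees act as likelihoods.}
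For $V\in P$, give $V$ the value $y$ and compute the other nodes of $T_V$ from
their gates. Let $\lambda_V^t(y)$ be the $\pi'$-probability that all nodes of
$\Z\cap T_V$ then have the value $t$. A non-collider is not in $\Z$, so (a)
gives
\begin{equation}\label{eq:noncollider}
\lambda_V^0(0)>0\quad\text{and}\quad\lambda_V^0(1)>0
\qquad\text{if $V$ is a non-collider.}
\end{equation}
If $V$ is a collider, then $T_V$ contains all its descendants and thus meets
$\Z$. By monotonicity, the event defining $\lambda_V^t(1-t)$ implies the one
defining $\lambda_V^t(t)$. By (c), with positive probability all gates in
$T_V\setminus\{V\}$ are the identity, and then only the latter event occurs.
Hence
\begin{equation}\label{eq:collider}
\lambda_V^t(t)>\lambda_V^t(1-t)\quad\text{for }t=0,1
\qquad\text{if $V$ is a collider.}
\end{equation}

\noindent\emph{Step 3: Multiplying along the path.}
Let $\z$ be $1$ on $\Z\setminus H$ and $t_V$ on $\Z\cap T_V$, where $t_V:=0$
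for non-colliders and $t_V$ is chosen below for colliders. Given values $y_V$
for the nodes of $P$, let $x_V$ be the tuple of values of the parents of $V$ on
$P$. Independence of the gates yields
\begin{equation}\label{eq:product}
\pi'(V=y_V\text{ for all }V\in P,\ \Z=\z)
=\prod_{V\in P}\pi'\bigl(g_V(x_V)=y_V\bigr)\,\lambda_V^{t_V}(y_V).
\end{equation}
Let $A=N_0,\dots,N_m=B$ be the non-colliders in their order on $P$. Consecutive
ones are either adjacent or separated by a single collider. We sort the factors
of \eqref{eq:product} into matrices.
\begin{itemize}
\item For $V=N_j$, let $D_j$ be diagonal with entries $\lambda_V^0(y)$,
multiplied by $\pi'(g_V=y)$ if $V$ has no parent on $P$. Then $\det D_j>0$ by
\eqref{eq:p} and \eqref{eq:noncollider}.
\item If $N_{j-1}$ and $N_j$ are adjacent, let $V$ be the child among them. Let
$M_j$ be the matrix $\bigl(\pi'(g_V(x)=y)\bigr)_{x,y}$, transposed if
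$V=N_{j-1}$. Then $\det M_j=p_V(1)-p_V(0)>0$ by \eqref{eq:p}.
\item If $N_{j-1}\to V\leftarrow N_j$, then $y_V$ occurs only in the factor of
$V$. Summing over $y_V$ turns this factor into the matrix
\[
M_j:=\lambda_V^{t_V}(0)\,(J-Q)+\lambda_V^{t_V}(1)\,Q,
\qquad Q:=\bigl(p_V(x,x')\bigr)_{x,x'},
\]
where $x$ and $x'$ are the values of $N_{j-1}$ and $N_j$. By \eqref{eq:p},
\eqref{eq:collider} and Lemma~\ref{lem:collider}, we can choose $t_V$ such that
$\det M_j<0$. No other matrix depends on $t_V$.
\end{itemize}
Summing \eqref{eq:product} over the values of all inner nodes of $P$ now gives
\[
\bigl(\pi'(A=a,\;B=b,\;\Z=\z)\bigr)_{a,b}=D_0M_1D_1\cdots M_mD_m .
\]
This product is invertible. As $\Z=\z$ implies the event on which we
conditioned, $S_{\z}$ is a positive multiple of it. So $A$ and $B$ are
dependent given $\Z$.

\medskip
ii) Here every ground variable is the head of a ground clause. Following the
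edges of the acyclic graph, we see from \eqref{eq:ground} that all ground
variables are true if all error terms are true. They are all false if all error
terms are false. Both events have positive probability, so i) applies and the
oracle is complete. It is correct by Theorem~\ref{thm:vp}.
\end{proof}

\end{document}
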